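# Undecidability of Lifted Relational Probabilistic Inference via Zero-Knowledge Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference in an open universe lets a few generic names stand in for infinitely many individuals. We ask when any algorithm can do this exactly. We prove that it is undecidable whether a *fully specified* rational distribution on three individuals is the marginal of an exchangeable distribution on infinitely many. This holds for a fixed vocabulary of attributes and one symmetric relation, with no background axioms. For two individuals the problem is decidable. The reduction uses the zero-knowledge proof for 3-coloring to compute the statistics of an infinite computation without knowing whether that computation exists. We also show that the validity of linear inequalities between three-individual probabilities is undecidable. Finally, we classify consistency in first-order probabilistic relational logic by quantifier rank and range of values. Undecidability begins at rank three for Boolean relations and at rank two for real-valued ones. Without explicit compactness, rank two is already $\Sigma^1_1$-complete.

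## 1 Introduction

Statistics about a relational domain usually concern small groups: how often two people are acquainted, or how often three form a triangle. The population itself may be of unknown size. A reasoner must therefore decide which small-group statistics can hold together in an arbitrarily large world.

Ge, Juba and Nilsson (2025) introduced a logic for this task. Its knowledge bases consist of universally quantified polynomial constraints on relations and on their moments. Inference searches for a sum-of-squares (SOS) refutation over as many generic names as the quantifier rank. Ge, Juba, Nilsson and Shao (2026) added implicit learning. They estimate moments on one fixed grounding and pass the estimates to the same program. Both papers allow real-valued relations, provided these are explicitly bounded.

This design raises a question. Suppose the statistics on the fixed grounding were known perfectly. Could any procedure tell whether an open universe can have them? More generally, for which ranks and ranges of values is exact inference possible at all?

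**Our Contribution** We answer both questions. No procedure exists for groundings of three names, even for vertex-labeled graphs with a fixed set of labels (Theorem 1). The dual problem, deciding which linear inequalities all three-name statistics obey, is also undecidable (Theorem 2). Three is optimal in both results. Theorem 3 classifies general knowledge bases, and shows that dropping the bound on a single predicate rules out every complete effective refutation system.

The main difficulty is that the instance in Theorem 1 must list *every* probability. One can write constraints whose models encode a nonhalting computation. But the frequency of each local pattern then depends on the entire computation, which the reduction does not know. The reduction must output exact frequencies, and must do so even when no such model exists.

We overcome this by encoding the computation as a 3-coloring of an infinite graph. The colors are stored on pairs of individuals, so that any three individuals reveal at most the colors of one edge. After a random permutation of the colors, this view can be simulated without the coloring. The simulated statistics still force every model to contain a proper coloring.

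### 1.1 Related Work

**Probability Logics** Abadi and Halpern (1994) proved that first-order probability logics with unrestricted quantification are highly undecidable. The logic studied here has only outermost universal quantifiers. Its Boolean fragment without expectation constraints is decidable at every rank (Ramsey, 1930). Ge and Juba (2026) study learning for lifted resolution, where there are no expectation constraints.

**Relational Marginals** Kuželka et al. (2018) study the realizability of relational marginals in finite domains. Jaeger and Schulte (2020) characterize extendability to all domain sizes through latent-variable representations. Theorem 1 shows that no such characterization yields a decision procedure.

**Density Inequalities** The closest earlier result is that of Hatami and Norin (2011): the validity of linear inequalities between subgraph densities is undecidable. Li and Liu (2026) prove undecidability results for hypergraph Turán problems. These works optimize over constructions and use much larger patterns. They do not settle whether a completely given distribution is realizable. Theorem 2 follows Hatami and Norin in combining Hilbert's tenth problem with a theorem of Bollobás, and uses additional predicates to reach three vertices.

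**Related Techniques** Forcing degrees by a vanishing variance, and using parts of geometrically decreasing mass, are standard for finitely forcible graphons (Lovász and Szegedy, 2011; Cooper, Král' and Martins, 2018). Wang and Navascués (2018) use tilings to study translation-invariant marginals, where the grid is given in advance. Our simulator is that of Goldreich, Micali and Wigderson (1991). For quantum correlations, Coudron and Slofstra (2019) connect zero knowledge with hardness, and Fu, Miller and Slofstra (2021) prove that membership is undecidable.

## 2 Preliminaries

**Language:** A vocabulary is a finite set of predicates, and the names are the positive integers. A *world* assigns a real number to every atom. Constants and repeated arguments can be absorbed into new predicates of lower, possibly zero, arity. Equality guards can be split into cases. Neither step raises rank or arity, so we assume that there are no constants and that distinct variables denote distinct names.

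**Knowledge Base:** A knowledge base $\Delta$ is a finite set of *logical constraints* $\forall\bar x\; g(\bar x)\ge0$ and *expectation constraints* $\forall\bar x\; e(b(\bar x))\ge0$. Here $g$ and $b$ are rational polynomials in the atoms, and $e$ denotes expectation. The *rank* is the largest number of variables in a constraint. We call $\Delta$ *bounded*, or explicitly compact, if it includes upper and lower bounds on each predicate. We call it *Boolean* if it restricts each predicate to $\{0,1\}$.

**Semantics:** A distribution on worlds is *exchangeable* if it is invariant under permutations of the names. This is the symmetry that lifted inference imposes on moments. A *model* of $\Delta$ is an exchangeable distribution under which the logical constraints hold almost surely and the expectation constraints hold, with their monomials integrable. We call $\Delta$ *consistent* if it has a model.

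**Grounding:** $GND(\Delta,N)$ consists of all instances of the constraints on the first $N$ names. It is *satisfiable* if some distribution on worlds over these names obeys it. In that case it has no SOS refutation of any degree.

**Example 1.** Let $W$ be Boolean, with $e(W(x))=1/2$ and $e(W(x)W(y))=0$. This rank-two knowledge base describes a lottery. Its grounding on two names is satisfiable: choose one winner uniformly. On three names it implies
$$e\big((W(1)+W(2)+W(3)-\tfrac32)^2\big)=-\tfrac34,$$
which is a degree-two refutation.

Thus the transfer from the open universe to rank-many names (Ge et al., 2026, Theorem 1; Ge et al., 2025, Theorem 4) fails as stated. We do not use it. Corollary 1 shows that no computable number of names detects all inconsistent knowledge bases.

### 2.1 Finite Groundings and Frequencies

We use de Finetti's theorem and the decidability of the first-order theory of the reals (Tarski, 1951). We also use Richter's theorem (1957): the expectations of $m$ integrable functions can be matched by a distribution on at most $m+1$ points of any given set of full measure.

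**Lemma 1.** *A bounded $\Delta$ is consistent if and only if $GND(\Delta,N)$ is satisfiable for every $N$. Each of these finite questions is decidable, so consistency of bounded knowledge bases is in $\Pi^0_1$.*

*Proof.* A model satisfies every grounding. Conversely, average a solution on $N$ names over all permutations of those names, and take a weak subsequential limit. The limit is exchangeable. It is a model because the constraints are closed and the atoms are bounded. By Richter's theorem, a satisfiable grounding has a solution whose support has computably bounded size. Tarski's theorem decides whether one exists. ∎

In particular, requiring exchangeability does not affect consistency in the bounded case.

**Lemma 2.** *Let $f(x,y)$ be a bounded measurable function of the atoms over $x,y$. Under an exchangeable distribution, the limit*
$$\langle f\rangle(x)=\lim_{N\to\infty}\frac1N\sum_{y\le N,\ y\ne x}f(x,y)$$
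*exists almost surely, and $\mathbb E[\langle f\rangle(x)^2]=e(f(x,y)f(x,z))$.*

*Proof.* The sequence $(f(x,y))_{y\ne x}$ is exchangeable, hence conditionally i.i.d. The limit is its conditional mean. ∎

So the marginal on three names determines whether $\langle f\rangle$ vanishes almost surely.

## 3 Formulation of Inference from Exact Marginals

**Definition 1 (Table).** A *$k$-table* over a Boolean vocabulary is a rational, permutation-invariant distribution $T$ on worlds over $k$ names. It is *realizable* if it is the marginal of an exchangeable distribution on all names.

A table is all that can be learned from unlimited, unmasked examples on a fixed grounding. It is also a knowledge base of rank $k$. The constraints are $e(\mathbf 1_\omega)=T(\omega)$, where $\mathbf 1_\omega$ is the product of literals describing the world $\omega$.

**Example 2.** The two-ticket lottery of Example 1 is a 2-table that is not realizable.

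A *labeled graph* is a world with one symmetric Boolean relation $\sim$ and Boolean unary predicates that give each name one label.

**Theorem 1 (Realizability).** *There is a fixed finite set of labels for which realizability of 3-tables of labeled graphs is $\Pi^0_1$-complete. It is also undecidable whether such a table is the limit of the three-vertex frequencies of a sequence of finite labeled graphs of growing order.*

**Theorem 2 (Validity).** *There is a fixed vocabulary of unary and binary Boolean predicates for which the following is undecidable: given a rational polynomial $q$ in the atoms over three variables, is $e(q)\ge0$ under every exchangeable distribution?*

**Theorem 3 (Classification).** *The complexity of consistency is as follows.*

| Values | Arity at most 1, any rank | Arity 2, rank 2 | Arity at least 2, rank at least 3 |
|---|---|---|---|
| Boolean | decidable | decidable | $\Pi^0_1$-complete |
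| Bounded real | decidable | $\Pi^0_1$-complete | $\Pi^0_1$-complete |
| Unrestricted real | decidable | $\Sigma^1_1$-complete | $\Sigma^1_1$-complete |

*The hardness results at rank two need only constraints of degree two. The $\Sigma^1_1$-hardness needs only one unbounded predicate, which is unary.*

In the $\Sigma^1_1$-complete cases, the inconsistent knowledge bases are not computably enumerable, or even arithmetically definable. Hence no sound effective proof system refutes all of them.

**Corollary 1.** *For Boolean knowledge bases of rank three over a suitable fixed vocabulary:*

1. *No computable function $N(\Delta)$ makes $GND(\Delta,N(\Delta))$ unsatisfiable for every inconsistent $\Delta$.*
2. *Given a consistent $\Delta$ and an atom $Z$ whose largest possible probability is promised to be $0$ or $1$, it is undecidable which holds.*

*Proof.* By Lemma 1, a function as in part 1 would decide realizability. For part 2, take a nullary $Z$ and the constraints $e(Z\mathbf 1_\omega)=T(\omega)e(Z)$. Setting $Z=0$ gives a model. If $T$ is realizable, there is a model with $Z=1$. Conversely, if a model has $e(Z)>0$, then conditioning on $Z=1$ realizes $T$. ∎

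## 4 Reductions and Their Analysis

### 4.1 Tables on Three Names

Fix a Turing machine $U$ with a one-way tape, which never moves off the left end. On input $n\ge1$, it starts at square $0$ of a tape that is blank except for a mark at square $n$. Choose $U$ so that its set of nonhalting inputs is $\Pi^0_1$-complete.

A *cell* is a pair $c=(i,j)$ of nonnegative integers. Its *flags* record whether it is *left* ($i=0$), *bottom* ($j=0$) and *marked* ($c=(n,0)$). Write $u_1=(1,0)$ and $u_2=(0,1)$.

Let $A$ be a finite set. A *template* is a tuple $\lambda=(a,b,u,F)$, where $a,b\in A$, $u\in\{0,u_1,u_2\}$, and $F$ is a set of flag vectors. We require $a\ne b$ if $u=0$. A finite set $\Lambda$ of templates defines a graph $\Gamma_n$ whose vertices are the pairs $(c,a)$. Whenever the flags of $c$ lie in $F$, this graph has an edge $(c,\lambda)$ joining $(c,a)$ to $(c+u,b)$.

**Lemma 3.** *There are $A$ and $\Lambda$, independent of $n$, such that $\Gamma_n$ is 3-colorable if and only if $U$ does not halt on $n$.*

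*Proof.* We compose two textbook reductions. In Wang's (1963) encoding, infinite runs of $U$ correspond to tilings of the cells by a fixed tile set, with matching rules between neighbors. The initial configuration and the left boundary are imposed by permitting only certain tiles for each flag vector.

Introduce a Boolean variable for each cell and tile. Write clauses saying that each cell has a permitted tile and that neighboring cells have no mismatched tiles. Apply the reduction from satisfiability to 3-coloring (Garey, Johnson and Stockmeyer, 1976), giving each cell its own palette triangle, literal vertices and clause gadgets. Join each palette vertex to the two differently named palette vertices of each neighboring cell. This forces all palettes to agree. The gadgets of $c$ involve only the cells $c,c+u_1,c+u_2$ and depend only on the flags of $c$. They are therefore described by templates. ∎

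**Sites:** There are three kinds of *role*: the single role *hub*, the *vertex* roles $a\in A$, and the *probe* roles $(\lambda,\alpha)\in\Lambda\times\{1,2,3\}$. Let $r$ be the number of roles. A *site* is a triple $(\pi,c,\rho)$, where $\pi\in S_3$ is its *copy*, $c=(i,j)$ is a cell, and $\rho$ is a role. Its weight is
$$w(c)=\frac{2^{-i-j}}{24r}.$$
The weights sum to $1$. The *label* of a site consists of its role, its flags and the residue of $c$ modulo $3$. The label omits the copy, and the set of labels does not depend on $n$.

Two sites are *near* if they have the same copy and their cells differ by at most $1$ in each coordinate. In particular, each site is near itself. For any map $\chi:V(\Gamma_n)\to\{1,2,3\}$, proper or not, define adjacency as follows.

- A vertex site $(\pi,c,a)$ and a probe site $(\pi',c',(\lambda,\alpha))$ are adjacent exactly when $\pi=\pi'$, the edge $(c',\lambda)$ exists and contains $(c,a)$, and $\pi(\chi(c,a))=\alpha$.
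- Any other two sites are adjacent exactly when they are near.

Let $D_\chi$ be the distribution of the labeled graph obtained by assigning independent random sites to the names. The following procedure imitates three of these names without access to $\chi$.

> **Algorithm 1: Simulating three names**
>
> **Input:** $n$.
>
> 1. Draw three independent sites according to their weights.
> 2. Call a vertex of $\Gamma_n$ *exposed* if one drawn site represents it and another is a probe, in the same copy, of an edge containing it.
> 3. Give the exposed vertices distinct colors, uniformly at random.
> 4. Output the labels and adjacencies of the three sites, using these colors in place of $\pi(\chi(\cdot))$.

Let $T_n$ be the distribution of the output.

**Lemma 4.** *$T_n$ is a 3-table computable from $n$.*

*Proof.* The procedure is symmetric in the three names. It uses the cell coordinates only through their residues, their equality to $0$ or $n$, and whether their differences equal $-1$, $0$ or $1$. By inclusion–exclusion, it suffices to compute the probability of a conjunction of such equations and congruences. The coordinates are independent geometric variables. Each consistent group of linked coordinates contributes a single rational term or a geometric series with rational ratio. ∎

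**Theorem 4 (Soundness).** *If $T_n$ is realizable, then $\Gamma_n$ is 3-colorable.*

*Proof.* In a labeled graph, write $\operatorname{off}(x,y)=u$, for $u\in\{-1,0,1\}^2$, if $x\sim y$ and the residue of $y$ minus that of $x$ is $u$ modulo $3$. Adjacent sites are always near, so for sites this offset is the difference of their cells.

*Local facts.* Every output of Algorithm 1 satisfies the following.

- **(L1)** Suppose $\operatorname{off}(x,y)=u$, $\operatorname{off}(y,z)=u'$ and $u+u'\in\{-1,0,1\}^2$. Unless $\{x,z\}$ is a vertex–probe pair, $\operatorname{off}(x,z)=u+u'$.
- **(L2)** If the first coordinate of $\operatorname{off}(x,y)$ is $0$, then $x,y$ agree on *left*. If it is $1$, then $y$ is not left. The same holds for the second coordinate and *bottom*. Names at offset $0$ agree on *marked*, and marked names are bottom.
- **(L3)** Two probes adjacent to the same vertex name carry the same $\alpha$.
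- **(L4)** Two probes with the same role and at offset $0$ have the same neighbors among vertex names.
- **(L5)** No probe with template $(a,b,u,F)$ has both a neighbor of role $a$ at offset $0$ and a neighbor of role $b$ at offset $u$.

Fact (L4) holds because the two probes are the same site. Fact (L5) holds because exposed vertices receive distinct colors. Each fact involves at most three names, so all of them hold almost surely in any realization of $T_n$.

*Frequency identities.* Let $d_{u,\rho}(x)$ be the limiting frequency of names of role $\rho$ at offset $u$ from $x$. Put $\mu(x)=d_{0,\mathrm{hub}}(x)$. For every $\chi$, the site weights give the following identities under $D_\chi$.

- **(I1)** For a hub $x$, we have $d_{0,a}(x)=\mu(x)$ for all $a\in A$, and $d_{u_1,\mathrm{hub}}(x)=d_{u_2,\mathrm{hub}}(x)=\mu(x)/2$. If $x$ is not left, then $d_{-u_1,\mathrm{hub}}(x)=2\mu(x)$.
- **(I2)** A hub that is left and bottom has $\mu(x)=1/(24r)$. A marked hub has $\mu(x)=2^{-n}/(24r)$.
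- **(I3)** Let $\lambda=(a,b,u,F)$. Suppose that $x$ has role $a$ and $u'=0$, or that $x$ has role $b$ and $u'=-u$. Then $\sum_\alpha d_{u',(\lambda,\alpha)}(x)$ equals the frequency of hubs at offset $u'$ from $x$ with flags in $F$.

Each identity has the form $\langle f\rangle(x)=0$, where $f(x,y)=0$ whenever $x$ is a probe. The product $f(x,y)f(x,z)$ therefore depends on at most one color, that of the vertex represented by $x$. Condition on the three cells, the three roles and the pattern of equalities among the copies. If this color matters, it is uniform both in Algorithm 1 and under $D_\chi$. So the product has the same expectation under $T_n$ as under $D_\chi$, namely $0$. By Lemma 2, the identities hold almost surely in every realization of $T_n$.

*Recovering the grid.* In a realization, name $1$ is a marked hub with positive probability. Fix a world where this happens and where all the facts and identities hold.

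By (L1), being equal or at offset $0$ is an equivalence relation on hubs. The class of $x$ has frequency $\mu(x)$. Again by (L1), the hubs at a nonzero offset $u$ from a member of a class $C$ form at most one class, which does not depend on the member. Call it $C+u$.

If $C$ has positive frequency, then by (I1) both $C+u_1$ and $C+u_2$ exist and have half that frequency. These two moves commute, since either order leads to $C+(1,1)$.

Start at the class of name $1$, and move by $-u_1$ as long as the current class is not left. By (I1), each move is possible and doubles the frequency, so the walk stops. It stops at a class that is left and, by (L2), bottom. By (I2), it has taken exactly $n$ steps.

Taking this class as the origin defines a class $C_c$ of frequency $w(c)$ for every cell $c$. By (L2), $C_c$ has the correct left and bottom flags. The class $C_{(n,0)}$ is marked. No other $C_c$ is marked, since it would have to be bottom and have the same frequency. Thus $C_c$ has exactly the flags of $c$.

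*Recovering the coloring.* Choose $x_c\in C_c$. By (I1), for each $a\in A$ we can choose a name $v(c,a)$ of role $a$ at offset $0$ from $x_c$. By (L3), all probes adjacent to $v(c,a)$ carry the same $\alpha$. Give the vertex $(c,a)$ this color, or any color if there is no such probe.

Consider an edge $(c,\lambda)$ with $\lambda=(a,b,u,F)$. Put $v=v(c,a)$ and $v'=v(c+u,b)$. By (L1), the hubs of $C_c$ lie at offset $0$ from $v$ and at offset $-u$ from $v'$. Their flags lie in $F$. So (I3) gives probes $h,h'$, with roles $(\lambda,\alpha)$ and $(\lambda,\alpha')$, such that
$$\operatorname{off}(v,h)=0,\qquad \operatorname{off}(v',h')=-u.$$
By (L1), both probes lie at offset $0$ from $x_c$. Hence they are equal or at offset $0$ from each other. If $\alpha=\alpha'$, then (L4) makes $v'$ a neighbor of $h$ at offset $u$, contradicting (L5). The coloring is therefore proper. ∎

**Theorem 5 (Completeness).** *If $\chi$ is a proper 3-coloring of $\Gamma_n$, then $D_\chi$ realizes $T_n$.*

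*Proof.* Three drawn sites contain at most two vertex–probe pairs, and two such pairs share a member. Hence all exposed vertices lie in one copy $\pi$. If two distinct vertices are exposed, they share a probe, so they are the endpoints of its edge and have different colors under $\chi$.

Condition on the cells, the roles and the pattern of equalities among the copies. Then $\pi$ is still uniform in $S_3$, so the colors $\pi(\chi(\cdot))$ of the exposed vertices are distinct and uniformly random. Together with the conditioning data, these colors determine the output. This is the distribution produced by Algorithm 1. ∎

*Proof of Theorem 1.* By Lemmas 3 and 4 and Theorems 4 and 5, the computable table $T_n$ is realizable exactly when $U$ does not halt on $n$. Lemma 1 gives membership in $\Pi^0_1$.

If $U$ does not halt, the three-vertex frequencies of the first $N$ names under $D_\chi$ converge to $T_n$, by the law of large numbers. Conversely, every limit of three-vertex frequencies is realizable: permute the vertices of the finite graphs at random and take a weak limit. So the same reduction proves the second assertion. ∎

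### 4.2 Inequalities on Three Names

We use two published results. By Matiyasevich (1970), there is an integer polynomial in $n,m_1,\dots,m_s$ for which it is undecidable, given $n$, whether there is a root in positive integers $m_i$. By Bollobás (1976), if a graph has edge density $\xi$, then its triangle density is at least the piecewise linear interpolant of $2\xi^2-\xi$ with nodes $1-1/m$, $m\ge1$. Both densities are homomorphism densities.

*Proof of Theorem 2.* Fix $n$ and write the polynomial as $p(m)=\sum_\gamma p_\gamma m^\gamma$, with $\gamma\in\{0,\dots,d\}^s$. The numbers $s$ and $d$ do not depend on $n$. The vocabulary is as follows.

- There is a unary predicate $A_\beta$ for each nonzero $\beta\in\{0,\dots,d\}^s$. We write $A_i$ when $\beta$ is the $i$th unit vector.
- There is a binary predicate $B_\beta$ for each $\beta$ with coordinate sum $|\beta|\ge2$. For each such $\beta$, fix an index $i$ with $\beta_i>0$, and obtain $\beta'$ by lowering $\beta_i$ by one.
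- There is a symmetric relation $E_i$ for each $i\le s$, defined as the product of a binary predicate and its transpose.

Consider any finite world, setting $B_\beta(x,x)=0$ and $E_i(x,x)=1$. All averages below are over independent uniform names. Let $a_\beta$ be the density of $A_\beta$, and put $a_0=1$. Let $\eta\ge0$ be such that $\eta^2$ is the sum of all terms of the forms
$$\mathbb E_x\big(\mathbb E_y[B_\beta(x,y)-A_{\beta'}(x)A_i(y)]\big)^2,\qquad \mathbb E_x\big(\mathbb E_y[B_\beta(y,x)-A_\beta(y)]\big)^2,$$
$$\mathbb E_x\big(\mathbb E_y[E_i(x,y)-A_i(y)]\big)^2,\qquad \kappa_i:=\mathbb E\big[E_i(x,y)E_i(x,z)(1-E_i(y,z))\big].$$
Counting the pairs of $B_\beta$ in two ways gives
$$|a_\beta-a_{\beta'}a_i|\le2\eta.\tag{1}$$

Let the normalized degrees of $E_i$ have mean $\theta>0$ and variance $\sigma^2$. Then $|\theta-a_i|\le\eta$ and $\sigma^2+\kappa_i\le\eta^2$. By inclusion–exclusion, the complement of $E_i$ has triangle density
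$$1-3\theta+2\theta^2+2\sigma^2+\kappa_i.$$
If $1/(m+1)\le\theta\le1/m$, Bollobás's bound therefore gives
$$\Big(\theta-\frac1{m+1}\Big)\Big(\frac1m-\theta\Big)\le\sigma^2+\frac{\kappa_i}2\le\eta^2.$$
Thus $|a_i-1/m_i|\le2\eta$ for some positive integer $m_i$. Induction using (1) yields
$$|a_\beta-m^{-\beta}|\le4|\beta|\eta.\tag{2}$$

Put $\mathbf d=(d,\dots,d)$, $P=\sum_\gamma p_\gamma a_{\mathbf d-\gamma}$ and $K=4sd\,(1+\sum_\gamma|p_\gamma|)$. Expanding the squares shows that
$$2P^2+2K^2\eta^2-a_{\mathbf d}^2\tag{3}$$
is the average of a polynomial $q$ in the atoms over three variables.

Suppose $p$ has no root. Then $|m^{-\mathbf d}p(m)|\ge m^{-\mathbf d}$, so (2) gives $a_{\mathbf d}\le|P|+K\eta$. Hence (3) is nonnegative in every finite world. Under an exchangeable distribution, the expectation of (3) on the first $N$ names is $e(q)+O(1/N)$. Therefore $e(q)\ge0$.

Suppose instead that $p(m)=0$, and make the following choices independently. Let each $A_\beta(x)$ hold with probability $m^{-\beta}$. Let $E_i$ be the equivalence relation of a uniformly random assignment of names to $m_i$ classes. Let $B_\beta(x,y)$ be $A_{\beta'}(x)$ times a fresh coin of bias $1/m_i$. In the limit $\eta=P=0$, so $e(q)=-m^{-2\mathbf d}<0$. ∎

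### 4.3 Real-Valued Relations at Rank Two

Take a unary predicate $t$ with $0\le t(x)\le1/2$, and Boolean binary predicates $E,G$. Impose
$$E(x,y)+G(x,y)+G(y,x)=1,\qquad E(x,y)\,(t(x)-t(y))=0,$$
$$G(x,y)\,(t(x)-2t(y))\ge0,\qquad e\big(2t(x)-E(x,y)\big)\ge\tfrac13.\tag{4}$$

**Lemma 5.** *Under any distribution satisfying all groundings of (4), the positive values of $t$ are almost surely exactly $2^{-1},2^{-2},\dots$. Drawing $t(x)=2^{-i}$ independently with probability $2^{-i}$ gives a model.*

*Proof.* Distinct positive values differ by a factor of at least two. They therefore form a finite or infinite list $v_1>v_2>\cdots$ with $v_i\le2^{-i}$. Two names with the same positive value must satisfy $E$.

Let $p_i$ be the fraction of the first $N$ names with value $v_i$. The average of $2t(x)-E(x,y)$ over distinct pairs of these names is at most
$$\sum_i(2v_ip_i-p_i^2)+\frac1N\le\sum_i v_i^2+\frac1N.$$
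So $\mathbb E\sum_i v_i^2\ge1/3$. But $\sum_i v_i^2\le1/3$ always, with equality only for the full list $v_i=2^{-i}$.

For the second claim, let $E$ express $t(x)=t(y)$ and let $G$ express $t(x)>t(y)$. Then $e(2t)=2/3$ and $e(E)=1/3$. ∎

Consider a nondeterministic two-counter machine started with empty counters. Deciding whether it has an infinite run is $\Pi^0_1$-hard (Minsky, 1967). Deciding whether it has a run that visits its initial state infinitely often is $\Sigma^1_1$-hard (Alur and Henzinger, 1994).

**Theorem 6.** *At rank two and degree two, consistency is $\Pi^0_1$-hard for bounded knowledge bases. With one unbounded unary predicate it is $\Sigma^1_1$-hard.*

*Proof.* Each name carries Boolean state indicators and two registers in $[0,1]$. A register $R$ represents the counter value $j$ by $2^{-j}$. The tests for zero and nonzero are $R(x)=1$ and $R(x)\le1/2$. An increment is $2R(y)=R(x)$, and a decrement is $R(y)=2R(x)$. Add two requirements to (4):

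1. Either $t(x)\le1/4$, or $x$ carries the initial configuration.
2. Either $t(y)\ge t(x)$, or $4t(y)\le t(x)$, or some transition takes the configuration at $x$ to that at $y$.

Each requirement is a finite disjunction of systems of weak linear inequalities. Give each disjunct a Boolean selector $S$ on the same variables. Require the selectors to sum to one, and impose $Sg\ge0$ for each inequality $g\ge0$ of the disjunct. The result is bounded and has rank two and degree two.

In almost every world of a model, Lemma 5 provides names $x_i$ with $t(x_i)=2^{-i}$. Their configurations form an infinite run. Conversely, given an infinite run, take the model of Lemma 5 and place the $i$th configuration on every name with $t(x)=2^{-i}$.

For the second claim, add a predicate $H(x)\ge0$ with no upper bound. Add the inequality $H(y)\le H(x)-1$ to every transition out of a noninitial state. The extracted run must now visit the initial state infinitely often, since otherwise $H$ would become negative. Conversely, given such a run, let $H$ count the steps until the machine is next in its initial state. No expectation constraint mentions $H$. ∎

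This proof applies whether or not models are required to be exchangeable.

### 4.4 Decidable Fragments and Upper Bounds

*Proof of Theorem 3.* The hardness claims follow from Theorems 1 and 6, and the $\Pi^0_1$ upper bounds from Lemma 1. Three claims remain.

*The $\Sigma^1_1$ upper bound.* Code a distribution on worlds by a rapidly convergent sequence of finitely supported rational distributions in the Prokhorov metric. Integrals of bounded computable continuous functions are computable from this code. By truncation, exchangeability, the logical constraints, integrability and the expectation constraints are all arithmetical conditions on the code. The existence of such a code is a $\Sigma^1_1$ statement.

*Arity at most one.* By de Finetti's theorem, a model is a mixture of components in which the nullary atoms are fixed and the unary vectors are i.i.d. with some law $\nu$. In almost every component, the logical constraints hold on all tuples from the support of $\nu$, including tuples with repetitions, because they are closed conditions.

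Let the expectation constraints contain $m$ monomials, and let $k$ be the rank. By Richter's theorem, $m+1$ components suffice, with all these monomials integrable in each. Within a component, each monomial is a constant times a product of at most $k$ factors, one for each name. Replace $\nu$ by a law on at most $km+1$ points of its support that preserves the means of all integrable factors. If an integrable monomial has a nonintegrable factor, then its constant is zero or another factor vanishes on the support. Its mean therefore stays zero.

So a consistent $\Delta$ has a model described by a computably bounded number of real parameters. Tarski's theorem decides whether one exists.

*Boolean rank two.* Consider a symmetric distribution on two-name worlds, and condition on the nullary atoms. Call the vector of unary values of a name its *type*, and let $\tau$ be the number of types. If the distribution extends to an exchangeable one, de Finetti's theorem makes the law of the two types a mixture of laws $\nu\otimes\nu$. By Richter's theorem, $\tau^2+1$ terms suffice.

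This condition is also sufficient. Draw the nullary atoms, then a term $\nu$, then i.i.d. types. Finally, draw the binary atoms of each unordered pair independently, from their conditional law given the nullary atoms and the two types. Symmetry makes the order of the pair irrelevant.

The two-name marginals thus form an effectively given semialgebraic set. A Boolean knowledge base of rank two imposes linear conditions on this set, so Tarski's theorem applies. ∎

The last argument also decides realizability and validity on two names. Hence three names are necessary in Theorems 1 and 2. By the decidability at arity one, the binary relation in Theorem 1 is necessary too.

## 5 Conclusion and Limitations

Exact open-universe inference is decidable for unary predicates and for two Boolean variables, and undecidable in the other cases of Theorem 3. The obstruction needs no background axioms: a complete table of statistics on three individuals already contains it. Explicit compactness guarantees that every inconsistency has a finite witness. Without it, no effective notion of witness suffices.

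These results concern complete inference. Refutations found on a finite grounding remain sound, and we prove no lower bound for finding refutations of a fixed degree. Theorem 1 also depends on exact numbers. By sampling with replacement, a 3-table that extends exchangeably to $N$ names is within total variation distance $3/N$ of an open-universe marginal. The distance from a table to such marginals can therefore be approximated. Once exact expectation constraints are supplied as background knowledge, however, Corollary 1 rules out even coarse approximation of a query.

We have not minimized the number of labels in Theorem 1, which is inherited from a universal machine. Our decision procedure for unbounded unary predicates uses exchangeability, and we do not settle that case for arbitrary distributions. Every other entry of Theorem 3 holds under either semantics.

## References

- M. Abadi and J. Y. Halpern. Decidability and expressiveness for first-order logics of probability. *Information and Computation* 112, 1994.
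- R. Alur and T. A. Henzinger. A really temporal logic. *Journal of the ACM* 41, 1994.
- B. Bollobás. Relations between sets of complete subgraphs. *Proc. Fifth British Combinatorial Conference*, 1976.
- J. W. Cooper, D. Král' and T. L. Martins. Finitely forcible graph limits are universal. *Advances in Mathematics* 340, 2018.
- M. Coudron and W. Slofstra. Complexity lower bounds for computing the approximately-commuting operator value of non-local games to high precision. *CCC*, 2019.
- H. Fu, C. A. Miller and W. Slofstra. The membership problem for constant-sized quantum correlations is undecidable. arXiv:2101.11087, 2021.
- M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1, 1976.
- L. Ge and B. Juba. Query-driven learning for lifted reasoning. arXiv:2610.34747, 2026.
- L. Ge, B. Juba and K. Nilsson. Polynomial-time relational probabilistic inference in open universes. *IJCAI*, 2025. arXiv:2505.04115.
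- L. Ge, B. Juba, K. Nilsson and A. Shao. Lifted relational probabilistic inference via implicit learning. arXiv:2602.14890, 2026.
- O. Goldreich, S. Micali and A. Wigderson. Proofs that yield nothing but their validity, or all languages in NP have zero-knowledge proof systems. *Journal of the ACM* 38, 1991.
- H. Hatami and S. Norin. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS* 24, 2011.
- M. Jaeger and O. Schulte. A complete characterization of projectivity for statistical relational models. *IJCAI*, 2020.
- O. Kuželka, Y. Wang, J. Davis and S. Schockaert. Relational marginal problems: theory and estimation. *AAAI*, 2018.
- H. Li and X. Liu. Turing universality, computability, and incompleteness in hypergraph Turán theory. arXiv:2609.04295, 2026.
- L. Lovász and B. Szegedy. Finitely forcible graphons. *Journal of Combinatorial Theory, Series B* 101, 2011.
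- Y. Matiyasevich. Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR* 191, 1970.
- M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
- F. P. Ramsey. On a problem of formal logic. *Proc. London Mathematical Society* 30, 1930.
- H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM* 3, 1957.
- A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.
- H. Wang. Dominoes and the AEA case of the decision problem. *Mathematical Theory of Automata*, 1963.
- Z. Wang and M. Navascués. Two-dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. *Proc. Royal Society A* 474, 2018.
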